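# Two Gauss-Seidel Sweeps Suffice in a Primal-Dual Proximal Point Algorithm for Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The primal-dual proximal point algorithm of Iwaoka, Fukushima and Ibaraki alternates multiplier and primal updates in each subproblem until a summable tolerance is met. We ask what happens when the number $m$ of these sweeps is fixed. We consider finite-dimensional monotone variational inequality problems that have a Karush-Kuhn-Tucker point and an $L$-Lipschitz constraint mapping. We prove that two sweeps give convergence for every constant proximal parameter in the original range $0<c<1/L$, with no tolerance and no correction step. On the class of problems in which only affine equations carry multipliers, convergence holds throughout this range if and only if $m=2$ or $m=4$. The proof also gives a property of the exact proximal point algorithm for any maximal monotone mapping on $R^n$ with a zero: if the parameters are bounded and bounded away from zero, then the residuals have bounded variation. This property fails in Hilbert space.

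**Key Words:** Variational inequality problem, proximal point algorithm, inner iterations, relative error, traffic assignment.

## 1. Introduction

Let $F:R^N\to R^N$ be continuous and monotone. We are concerned with the problem

$$\text{[VI]}\qquad \text{Find } x^*\in X \text{ such that } \langle F(x^*),x-x^*\rangle\ge0\quad\text{for all } x\in X,$$

where $X=\{x\in S\mid g(x)\le0,\ h(x)=0\}$. Here $S$ is nonempty, closed and convex, $g:R^N\to R^M$ has continuously differentiable convex components, and $h:R^N\to R^P$ is affine. Put $G=(g,h)$ and $Y=R^M_+\times R^P$. For $w=(x,y)$, define

$$T(w)=\big(F(x)+\nabla G(x)y+N_S(x)\big)\times\big(-G(x)+N_Y(y)\big),\tag{1.1}$$

where $N_S$ and $N_Y$ are normal cones. The zeros of $T$ are the Karush-Kuhn-Tucker points of problem VI, and their $x$-components solve it. We assume throughout that $G$ is Lipschitz continuous with constant $L>0$. If $g$ has Lipschitz constant $L_g$ and $h$ has coefficient matrix $A$, one may take $L^2=L_g^2+\rho(A^TA)$, where $\rho$ is the spectral radius.

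Iwaoka, Fukushima and Ibaraki [11] apply the proximal point algorithm to $T$. They approximate each resolvent $(I+cT)^{-1}$ by Gauss-Seidel-like sweeps, each consisting of a multiplier update and a primal update. The sweeps preserve separability and converge when $c<1/L$. They are stopped when the change in the primal variable is below a tolerance $\epsilon_k$, where $\sum\epsilon_k<\infty$, so that Rockafellar's theorem [14] applies. The last pair computed becomes the next iterate.

In this paper we ask whether this stopping test is needed. *For which $m$ does the algorithm converge if every subproblem receives exactly $m$ sweeps?*

One sweep is the Arrow-Hurwicz method, which need not converge [10]. For $m\ge2$, the usual theories of inexact proximal steps do not settle the question. When the approximate proximal point is accepted as it stands, they impose summable tolerances [12, 14]. Solodov and Svaiter [15, 16] allow a constant relative error, but add a projection or extragradient step, without which their criterion permits divergence.

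The closest decomposition methods are those of Chen and Teboulle [6] and Tseng [17], and the related method of Chambolle and Pock [5]. They need only one primal update per iteration, but use a corrected multiplier or an extrapolation. We claim no computational advantage over them. For explicit fixed-point iterations on a Lipschitz mapping, Nemirovski [13] showed that two inner iterations are enough, the second being an extragradient step. Longer explicit inner loops are studied in [1, 4].

Our answer is as follows. Suppose that $T$ has a zero and, for simplicity, that $c>0$ is constant.

* Two sweeps give convergence whenever $c<1/L$. So do four sweeps if $M=0$.
* For every $m\notin\{2,4\}$, the iterates can be unbounded for some $c<1/L$, even if $M=0$ and $F$ is linear and strongly monotone.
* If $c^2L^2<(\sqrt5-1)/2$, then every sequence of sweep counts $m_k\ge2$ gives convergence.

In the convergent cases the errors turn out to be summable, although nothing in the algorithm tests for this. The reason is a general fact about monotone mappings on $R^n$. Consider the exact proximal point algorithm for a maximal monotone mapping with a zero, and let $v^k=(w^{k-1}-w^k)/c$ be its residuals. In Hilbert space one has $\sum\|v^k\|^2<\infty$ and $\|v^k\|=o(k^{-1/2})$ [2, 7]. For each given $k$, the worst-case order $k^{-1/2}$ is attained in the plane [9]. For subdifferentials on $R^n$, the iterates are known to have finite length [8]. We prove that, for every such mapping on $R^n$,

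$$\sum_k\|v^{k+1}-v^k\|<\infty,\qquad \sum_k k^{p/2-1}\|v^k\|^p<\infty\quad\text{for all } p\in(0,2].\tag{1.2}$$

In Hilbert space the first assertion fails, and so does the second for every $p<2$. As far as we know, these finite-dimensional estimates are new. They persist under a certain constant relative error, with no correction step.

Section 2 states the algorithm. Section 3 proves (1.2) and the convergence results, and Section 4 gives the divergent examples. Section 5 treats traffic assignment, and Section 6 records what remains open.

## 2. Algorithm

Let $P_Y$ denote the projection onto $Y$. The following is procedure SSP of [11], with the stopping test replaced by a sweep count $m\ge1$.

**Procedure SWEEP$(x,y;c,m)$.**

**Step 1:** Set $z^0:=x$.

**Step 2:** For $l=0,\dots,m-1$, set $\nu^l:=P_Y(y+cG(z^l))$ and find $z^{l+1}$ such that

$$0\in F(z^{l+1})+\nabla G(z^{l+1})\nu^l+N_S(z^{l+1})+\frac1c(z^{l+1}-x).\tag{2.1}$$

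**Step 3:** Return $(z^m,\nu^{m-1})$.

Since $\nu^l\in Y$, inclusion (2.1) is a variational inequality on $S$ with a continuous, strongly monotone mapping. Hence it has a unique solution. The outer algorithm uses parameters $c_k>0$ and sweep counts $m_k$.

**Algorithm TPDPPA** (truncated primal-dual proximal point algorithm).

**Step 1:** Choose any $w^0=(x^0,y^0)$ and set $k:=0$.

**Step 2:** Let $w^{k+1}=(x^{k+1},y^{k+1})$ be the output of SWEEP$(x^k,y^k;c_k,m_k)$.

**Step 3:** Increase $k$ by one and return to Step 2.

To measure progress we define, from the inner iterates of iteration $k$,

$$e^k=\big(0,\ G(z^{m_k-1})-G(z^{m_k})\big),\qquad v^{k+1}=\frac{w^k-w^{k+1}}{c_k}+e^k.\tag{2.2}$$

The definition of $\nu^{m_k-1}$ gives $(y^k-y^{k+1})/c_k+G(z^{m_k-1})\in N_Y(y^{k+1})$. Together with (2.1), this shows that

$$v^k\in T(w^k),\qquad w^{k+1}+c_kv^{k+1}=w^k+c_ke^k\qquad(k\ge1).\tag{2.3}$$

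Thus $v^k$ is a computable residual, and $e^k$ is the error in the proximal equation.

For $y\in Y$ the function $\langle y,G(\cdot)\rangle$ is convex. Adding two gradient inequalities, we obtain

$$\langle\nabla G(x)y-\nabla G(x')y',x-x'\rangle\ge\langle y-y',G(x)-G(x')\rangle\qquad(y,y'\in Y).\tag{2.4}$$

Hence $T$ is monotone. Its graph is closed because $F$, $G$ and $\nabla G$ are continuous.

## 3. Convergence

We first compare the error left by the last sweep with the net change made in the multiplier after the first sweep.

**Proposition 1.** *Let $c^2L^2\le t<1$ and $m\ge2$. The iterates of* SWEEP$(x,y;c,m)$ *satisfy*

$$c\,\|G(z^m)-G(z^{m-1})\|\le\sigma\,\|\nu^{m-1}-\nu^0\|,\tag{3.1}$$

*where one may take*

(a) $\sigma=t$ *if* $m=2$;

(b) $\sigma=\sqrt t$ *if* $m=4$ *and* $M=0$;

(c) $\sigma=t^{m-1}(1+t)/(1-t^{m-1})$ *for any* $m\ge2$.

*Moreover,*

$$\|z^m-z^{m-1}\|\le\frac{1+t}{1-t}\,\|\nu^{m-1}-\nu^0\|.\tag{3.2}$$

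**Proof.** For $\nu\in Y$, let $z(\nu)$ solve (2.1) with $\nu$ in place of $\nu^l$, and put $\psi(\nu)=cG(z(\nu))$. As in [11, Proposition 1], the monotonicity of $F+N_S$ and (2.4) give

$$\frac1t\|\psi(\nu)-\psi(\nu')\|^2\le\|z(\nu)-z(\nu')\|^2\le-\langle\nu-\nu',\psi(\nu)-\psi(\nu')\rangle.\tag{3.3}$$

Hence $\psi$ is $t$-Lipschitz and $z(\cdot)$ is $\sqrt t$-Lipschitz. The mapping $\Phi(\nu)=P_Y(y+\psi(\nu))$ is a $t$-contraction of $Y$, and $\nu^{l+1}=\Phi(\nu^l)$. It follows that

$$c\|G(z^m)-G(z^{m-1})\|\le t^{m-1}\|\nu^1-\nu^0\|,\qquad\|z^m-z^{m-1}\|\le\|\nu^1-\nu^0\|.$$

This proves (a). If $\bar\nu$ is the fixed point of $\Phi$, then

$$\|\nu^1-\nu^0\|\le(1+t)\|\nu^0-\bar\nu\|,\qquad\|\nu^{m-1}-\nu^0\|\ge(1-t^{m-1})\|\nu^0-\bar\nu\|.$$

These inequalities give (c) and (3.2).

For (b), we have $\Phi=y+\psi$. Put $\nu^4=\Phi(\nu^3)$ and

$$U=\nu^3-\nu^1,\qquad V=\nu^4-\nu^1,\qquad W=\nu^3-\nu^0.$$

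Apply (3.3) to the pairs $(\nu^2,\nu^1)$, $(\nu^2,\nu^0)$ and $(\nu^3,\nu^0)$, using $1/t\ge1$ for the first pair. We get

$$\langle\nu^3-\nu^2,U\rangle\le0,\qquad\langle\nu^2-\nu^0,U\rangle+\frac1t\|U\|^2\le0,\qquad\langle W,V\rangle+\frac1t\|V\|^2\le0.$$

Their sum can be written as

$$\langle U,W+U\rangle+\langle V,W+V\rangle\le-\Big(\frac1t-1\Big)\big(\|U\|^2+\|V\|^2\big).$$

Therefore

$$\begin{aligned}\|W\|^2-\|V-U\|^2&=\|W+U+V\|^2-2\langle U,W+U\rangle-2\langle V,W+V\rangle\\&\ge2\Big(\frac1t-1\Big)\big(\|U\|^2+\|V\|^2\big)\ \ge\ \Big(\frac1t-1\Big)\|V-U\|^2.\end{aligned}$$

Thus $\|V-U\|^2\le t\|W\|^2$. Since $V-U=c(G(z^4)-G(z^3))$, this is (b). □

Next we show that (3.1) makes the residuals decrease. The proof passes through a residual of least norm, a device used in [3] under the name of tangent residual.

**Proposition 2.** *Suppose that* (3.1) *holds with the same $\sigma\in[0,1)$ at every iteration of algorithm* TPDPPA. *Put $\kappa=(1-\sigma^2)/10$. Then for each $k\ge1$ there is a number $s_k$ such that*

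$$\|v^{k+1}-v^k\|+\|e^k\|\le s_k,\qquad\|v^{k+1}\|^2+\kappa s_k^2\le\|v^k\|^2,\tag{3.4}$$

*and such that $\|\nu^{m_k-1}-\nu^0\|\le c_ks_k$ at iteration $k$.*

**Proof.** Define $\xi\in R^{M+P}$ by $\xi_i=\max\{G_i(x^k),0\}$ if $i\le M$ and $y_i^k=0$, and by $\xi_i=G_i(x^k)$ otherwise. Then $-\xi$ is the element of least norm in the closed convex set $-G(x^k)+N_Y(y^k)$. Let $u$ be obtained from $v^k$ by replacing its second component with $-\xi$. Then $u\in T(w^k)$ and

$$\|u\|^2+\|v^k-u\|^2\le\|v^k\|^2.\tag{3.5}$$

Put $d=(w^k-w^{k+1})/c_k$, $\alpha=\|d-u\|$ and $\beta=\|v^k-u\|$. Inspection of each coordinate shows that $\nu^0=P_Y(y^k+c_k\xi)$. Since $\nu^{m_k-1}=y^{k+1}\in Y$, we have

$$\|\nu^{m_k-1}-\nu^0\|\le\|y^{k+1}-y^k-c_k\xi\|\le c_k\alpha.$$

By (3.1), this yields $\|e^k\|\le\sigma\alpha$.

Now $v^{k+1}=d+e^k$, and the monotonicity of $T$ gives $\langle v^{k+1}-u,d\rangle\le0$. Hence

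$$\|v^{k+1}\|^2+\alpha^2-\|e^k\|^2-\|u\|^2=2\langle v^{k+1}-u,d\rangle\le0.$$

Combining this with (3.5), we obtain

$$\|v^{k+1}\|^2+(1-\sigma^2)(\alpha^2+\beta^2)\le\|v^k\|^2.$$

Take $s_k=3\alpha+\beta$. Then $\|v^{k+1}-v^k\|+\|e^k\|\le\alpha+\beta+2\|e^k\|\le s_k$ and $s_k^2\le10(\alpha^2+\beta^2)$, which proves (3.4). □

Summing (3.4) shows only that the errors are square summable. The following theorem shows that in finite dimensions they are summable. It does not use the special form (1.1).

**Theorem 1.** *Let $T$ be any set-valued monotone mapping on $R^n$ that has a closed graph and a zero, and let $0<\inf c_k\le\sup c_k<\infty$. Suppose that $w^k,v^k,e^k,s_k$ satisfy* (2.3) *and* (3.4) *for all $k\ge1$, with some $\kappa>0$. Then $\{w^k\}$ converges to a zero of $T$, $\sum s_k<\infty$, and* (1.2) *holds. In particular, $\|v^k\|=o(k^{-1/2})$.*

The idea is to group the iterations by the size of the residual. A long group confines later iterates to a thin neighborhood of a subspace orthogonal to its residuals. The residuals of later long groups must then point in new directions, and $R^n$ has room for only a limited number of these.

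**Proof.** By translation we may assume that $0\in T(0)$. Multiplying $T,v^k,e^k,s_k$ by $\sup_l c_l$ and dividing each $c_k$ by this number, we may also assume that $0<\underline c\le c_k\le1$. The letter $K$ denotes positive constants that depend only on $n$, $\kappa$ and $\underline c$.

If some $v^k$ vanishes, then all later $v^l$ and $s_l$ vanish, and the assertions are clear. So we suppose that $v^k\ne0$ for all $k$. By (3.4), $\|v^k\|$ is nonincreasing and

$$\sum_{l\ge k}s_l^2\le\|v^k\|^2/\kappa.\tag{3.6}$$

Since $\langle v^{k+1},w^{k+1}\rangle\ge0$, relation (2.3) gives

$$\|w^{k+1}\|^2+c_k^2\|v^{k+1}\|^2\le(\|w^k\|+s_k)^2.\tag{3.7}$$

We shall also use (2.3) in the form

$$w^k-w^{k+1}=c_k(v^k+f^k),\qquad\|f^k\|\le s_k,\tag{3.8}$$

where $f^k=v^{k+1}-v^k-e^k$.

(i) *The residuals tend to zero.* Put $B_k=\|w^1\|+s_1+\dots+s_k$. By (3.7), $\|w^k\|\le B_{k-1}$. Summing (3.7) then gives

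$$k\,\underline c^{\,2}\|v^{k+1}\|^2\le\|w^1\|^2+\sum_{l=1}^k(2B_{l-1}s_l+s_l^2)=B_k^2.$$

Square summability of $\{s_l\}$ implies $B_k=o(\sqrt k)$. Hence $v^k\to0$.

(ii) *Grouping the iterations.* For $j\ge0$, put $\delta_j=2^{-j}\|v^1\|$ and

$$I_j=\{k\ge1\mid\delta_j/2<\|v^k\|\le\delta_j\}=\{k_j,\dots,k_{j+1}-1\}.$$

These are consecutive finite intervals, possibly empty, which partition the positive integers. Define

$$n_j=|I_j|,\qquad a_j=\delta_j\sqrt{n_j},\qquad R_j=\max\Big\{\|v^1\|,\ \max_{1\le k\le k_{j+1}}\|w^k\|\Big\}.$$

By (3.6), the Cauchy-Schwarz inequality and (3.7),

$$\sum_{k\in I_j}s_k\le Ka_j\quad(j\ge0),\qquad R_j\le R_{j-1}+Ka_j\quad(j\ge1).\tag{3.9}$$

For $0<\gamma\le1/2$, let $J_\gamma=\{j\mid a_j\ge\gamma R_j\}$. In (iii)-(v) we prove that

$$|J_\gamma|\le K\log(1/\gamma).\tag{3.10}$$

Let $b$ be a positive integer, to be chosen later. Consider $i,j\in J_\gamma$ with $i\ge b$ and $j\ge i+b$. Then $I_i$ and $I_j$ are nonempty, and

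$$\delta_i\le2^{-b}R_j,\qquad\frac{\delta_j}{\delta_i}\le2^{-b},\qquad\frac{\delta_i}{a_i}\le\frac{2^{-b}}\gamma,\qquad\frac{\delta_j}{a_j}\le\frac{2^{-b}}\gamma.\tag{3.11}$$

Define the seminorm

$$\varphi(w)=\frac1{n_i\delta_i}\sum_{k\in I_i}|\langle v^k,w\rangle|,$$

and note that $\varphi(w)\le\|w\|$.

(iii) *The iterates of $I_j$ are small in this seminorm.* Let $k\in I_i$ and $l\in I_j$. By monotonicity,

$$\langle v^k,w^l\rangle\le\langle v^k,w^k\rangle+\langle v^l,w^l-w^k\rangle\le\langle v^k,w^k\rangle+2\delta_jR_j.$$

The right-hand side is nonnegative, so that

$$|\langle v^k,w^l\rangle|\le2\langle v^k,w^k\rangle+4\delta_jR_j-\langle v^k,w^l\rangle.\tag{3.12}$$

We multiply (3.12) by $c_k$ and sum over $k\in I_i$. For the last term, (3.8), (3.9) and $R_i\le a_i/\gamma$ give

$$\Big\|\sum_{k\in I_i}c_kv^k\Big\|\le2R_i+Ka_i\le Ka_i/\gamma.$$

For the first term, (3.8) gives

$$2c_k\langle v^k,w^k\rangle=\|w^k\|^2-\|w^{k+1}\|^2+\|w^k-w^{k+1}\|^2-2c_k\langle f^k,w^k\rangle.$$

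Here $\|w^k-w^{k+1}\|\le\|v^k\|+s_k\le K\delta_i$ by (3.6). Hence

$$2\sum_{k\in I_i}c_k\langle v^k,w^k\rangle\le R_i^2+Ka_i^2+Ka_iR_i\le Ka_i^2/\gamma^2.$$

Dividing the sum by $n_i\delta_i=a_i^2/\delta_i$, we find

$$\underline c\,\varphi(w^l)\le\frac{K\delta_i}{\gamma^2}+\frac{4\delta_j}{\delta_i}R_j+\frac{K\delta_i}{\gamma a_i}R_j.$$

It follows from (3.11) that

$$\varphi(w^l)\le K\gamma^{-2}2^{-b}R_j\qquad(l\in I_j).\tag{3.13}$$

(iv) *The residuals of $I_j$ are small in this seminorm, on average.* Let $0<\eta\le1$ and $r=\lceil\eta\sqrt{n_j}\,\rceil$. Suppose that both $l$ and $l+r$ belong to $I_j$. By (3.8), the vector

$$\frac{w^l-w^{l+r}}{c_l+\dots+c_{l+r-1}}$$

is a convex combination of the vectors $v^k+f^k$, $l\le k<l+r$. Each of these lies within $s_l+\dots+s_{l+r-1}$ of $v^l$. Thus (3.13) gives

$$\varphi(v^l)\le\frac{K\gamma^{-2}2^{-b}R_j}r+\sum_{k=l}^{l+r-1}s_k.$$

At most $r$ indices $l\in I_j$ have $l+r\notin I_j$, and for these we use $\varphi(v^l)\le\delta_j$. On summing over $l$, each $s_k$ with $k\in I_j$ occurs at most $r$ times. By (3.9),

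$$\frac1{n_j\delta_j}\sum_{l\in I_j}\varphi(v^l)\le\frac{K\gamma^{-2}2^{-b}R_j}{r\delta_j}+\frac{Kr}{\sqrt{n_j}}+\frac r{n_j}.$$

We have $r\delta_j\ge\eta a_j\ge\eta\gamma R_j$. Also, by (3.11),

$$\frac r{n_j}\le\frac r{\sqrt{n_j}}\le\eta+\frac{\delta_j}{a_j}\le\eta+\frac{2^{-b}}\gamma.$$

The average is therefore at most $K_1(\eta+\eta^{-1}\gamma^{-3}2^{-b})$, where $K_1\ge1$ depends only on $n,\kappa,\underline c$. Now fix $\eta=1/(64nK_1)$, and let $b$ be the least positive integer with $2^{-b}\le\eta^2\gamma^3$. Then $b\le K\log(1/\gamma)$ and

$$\frac1{n_in_j}\sum_{k\in I_i}\sum_{l\in I_j}\frac{|\langle v^k,v^l\rangle|}{\delta_i\delta_j}\le\frac1{32n}.\tag{3.14}$$

(v) *Counting the groups.* We use the standard trace argument for nearly orthogonal vectors, as in [18]. For $j\in J_\gamma$, define the positive semidefinite $n\times n$ matrix

$$H_j=\frac1{n_j\delta_j^2}\sum_{k\in I_j}v^k(v^k)^T.$$

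Then $1/4\le\operatorname{tr}H_j\le1$ and $\operatorname{tr}(H_j^2)\le1$. Each quotient $|\langle v^k,v^l\rangle|/(\delta_i\delta_j)$ in (3.14) is at most one, and so dominates its square. Hence $\operatorname{tr}(H_iH_j)\le1/(32n)$ whenever $i,j\in J_\gamma$, $i\ge b$ and $j\ge i+b$.

Take $q$ distinct elements of $J_\gamma$ that are at least $b$ and congruent modulo $b$. Let $H$ be the sum of their matrices. Then

$$\frac{q^2}{16}\le(\operatorname{tr}H)^2\le n\operatorname{tr}(H^2)\le nq+\frac{q^2}{32}.$$

Thus $q\le32n$. It follows that $|J_\gamma|\le b+32nb$, which proves (3.10).

(vi) *Completion of the proof.* By (3.10), for each integer $l\ge1$, at most $Kl$ indices $j$ satisfy $a_j/R_j\ge2^{-l}$. Hence $\sum_j(a_j/R_j)^p<\infty$ for every $p>0$. By (3.9),

$$R_j(1-Ka_j/R_j)\le R_{j-1},$$

so the case $p=1$ shows that $\{R_j\}$ is bounded. Therefore $\sum_ja_j^p<\infty$ for every $p>0$.

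By (3.9) we now have $\sum s_k<\infty$, which includes the first assertion of (1.2). For $0<p\le2$,

$$\sum_{k\in I_j}k^{p/2-1}\|v^k\|^p\le\delta_j^p\sum_{k=1}^{n_j}k^{p/2-1}\le\frac2p\,a_j^p,$$

which gives the second. Since $\|v^k\|$ is nonincreasing, the case $p=2$ implies $\|v^k\|=o(k^{-1/2})$.

Finally, the bounded sequence $\{w^k\}$ has a cluster point $\bar w$. Since $v^k\to0$ and the graph of $T$ is closed, $\bar w$ is a zero of $T$. The argument for (3.7), with $\bar w$ in place of the origin, gives $\|w^{k+1}-\bar w\|\le\|w^k-\bar w\|+s_k$. As $\sum s_k<\infty$, the whole sequence converges to $\bar w$. □

Theorem 1 yields a general relative error criterion that requires no correction step. The case $\sigma=0$ is the exact proximal point algorithm.

**Corollary 1.** *Let $T$ be a maximal monotone mapping on $R^n$ with a zero. Let $0<\inf c_k\le\sup c_k<\infty$ and $0\le\sigma<1$. Suppose that, for all $k\ge1$, we have $v^k\in T(w^k)$ and*

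$$\|w^{k+1}+c_kv^{k+1}-w^k\|\le\sigma\,\|w^{k+1}+c_kv^k-w^k\|.$$

*Then $\{w^k\}$ converges to a zero of $T$, and* (1.2) *holds.*

**Proof.** Put $d=(w^k-w^{k+1})/c_k$, $e^k=v^{k+1}-d$ and $u=v^k$. The hypothesis says that $\|e^k\|\le\sigma\|d-u\|$. The last part of the proof of Proposition 2, with $\beta=0$, gives (3.4). A maximal monotone mapping has a closed graph, so Theorem 1 applies. □

**Remark.** Finite dimensionality is essential for (1.2). Regard complex $\ell^2$ as a real Hilbert space, and let $T$ multiply the $j$th coordinate by $2^{-j}\mathrm i$. Start the exact algorithm, with $c=1$, from $w_j^0=j^{-1/2}/\log(j+1)$, $j\ge1$. Then $v_j^k=2^{-j}\mathrm i\,(1+2^{-j}\mathrm i)^{-k}w_j^0$. For $4^j\le k<2\cdot4^j$, this gives

$$\|v^k\|\ge2^{-j}w_j^0/3,\qquad\|v^{k+1}-v^k\|\ge4^{-j}w_j^0/6.$$

Since $\sum_j(w_j^0)^p=\infty$ for $0<p<2$, the first series in (1.2) diverges, and so does the second for every $p<2$.

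We return to the mapping (1.1) and prove the main convergence result.

**Theorem 2.** *Suppose that the mapping* (1.1) *has a zero, that $\inf c_k>0$, and that $t:=L^2\sup c_k^2<1$. Suppose that for each $k$ one of the following holds:*

(a) $m_k=2$;

(b) $m_k=4$ *and* $M=0$;

(c) $m_k\ge3$ *and* $t^{m_k-1}(2+t)<1$.

*Then, from any starting point, the sequence $\{(x^k,y^k)\}$ of algorithm* TPDPPA *converges to a zero $(x^*,y^*)$ of $T$, and $x^*$ solves problem* VI. *The residuals* (2.2) *satisfy* (1.2), *and their norms are nonincreasing and $o(k^{-1/2})$. Moreover, the changes $\|z^{m_k}-z^{m_k-1}\|$ made by the last sweep are summable over $k$.*

**Proof.** The number $\sigma$ in Proposition 1(c) decreases with $m$, and it is less than one exactly when $t^{m-1}(2+t)<1$. Hence (3.1) holds at all iterations with a single $\sigma<1$. Proposition 2 and Theorem 1 give every assertion except the last. By (3.2) and Proposition 2,

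$$\|z^{m_k}-z^{m_k-1}\|\le\frac{1+t}{1-t}\,c_ks_k\qquad(k\ge1),$$

and the right-hand side is summable. □

**Remark.** With $m_k=2$, the last assertion says that the stopping test of [11] is always passed at the second sweep, for a summable sequence of tolerances determined by the run itself.

Also, since $t^2(2+t)-1=(t+1)(t^2+t-1)$, condition (c) covers every $m_k\ge3$ when $t<(\sqrt5-1)/2$. In that range, which includes $L\sup c_k\le0.786$, the algorithm of [11] converges with arbitrary positive tolerances, provided that its stopping test is skipped after the first sweep.

## 4. Divergence

One might expect that whatever holds for two sweeps also holds for more. The next theorem shows that this is false.

**Theorem 3.** *Let $m$ be a positive integer other than $2$ and $4$. Let $N=P=2$, $M=0$, $S=R^2$ and $h(x)=x$, so that $L=1$. There are a strongly monotone linear mapping $F$ and a number $\hat c\in(0,1)$ with the following property. The mapping $T$ has a unique zero, but for every $c\in(\hat c,1)$, algorithm* TPDPPA *with $c_k=c$ and $m_k=m$ generates an unbounded sequence from almost every starting point.*

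**Proof.** Identify $R^2$ with the complex plane, and let $F(x)=(\varepsilon+\mathrm i\omega)x$ with $\varepsilon\ge0$ and $\omega$ real. The only zero of $T$ is the origin. One iteration multiplies $(x,y)$ by a complex $2\times2$ matrix that depends continuously on $(c,\varepsilon)$.

It suffices to find $\omega$ for which the spectral radius of this matrix exceeds one at $(c,\varepsilon)=(1,0)$. The same is then true for a fixed small $\varepsilon>0$ and all $c$ near $1$, and the starting points with bounded orbits form a proper subspace.

So let $c=1$, $\varepsilon=0$ and $\zeta=(1+\mathrm i\omega)^{-1}$. The sweeps are

$$\nu^l=y+z^l,\qquad z^{l+1}=\zeta(x-\nu^l).$$

Put $\tau=\sum_{l=0}^{m-1}(-\zeta)^l$. Induction on the number of sweeps shows that

$$\begin{bmatrix}z^m\\\nu^{m-1}\end{bmatrix}=\begin{bmatrix}\zeta\tau+(-\zeta)^m&-\zeta\tau\\1-\tau+(-\zeta)^{m-1}&\tau\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}.\tag{4.1}$$

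Since $(1+\zeta)\tau=1-(-\zeta)^m$, this matrix has trace $1$. Its determinant is

$$\Delta=\zeta\tau=\frac{1-(-1)^m(1+\mathrm i\omega)^{-m}}{2+\mathrm i\omega}.$$

Let its eigenvalues be $\theta_1,\theta_2$, with moduli $r_1,r_2$. From $\theta_1+\theta_2=1$ we have

$$1-\Delta=(\theta_1+\theta_2)-(\bar\theta_1+\bar\theta_2)\theta_1\theta_2=\theta_1(1-r_2^2)+\theta_2(1-r_1^2).$$

If $r_1,r_2\le1$, then $r_1+r_2\le1+r_1r_2$, and we obtain the Schur-Cohn inequality

$$|1-\Delta|\le(r_1+r_2)(1-r_1r_2)\le1-|\Delta|^2.\tag{4.2}$$

We show that (4.2) fails for small $\omega>0$. If $m$ is odd, then

$$\Delta=1-\frac{m+1}2\,\mathrm i\omega+O(\omega^2).$$

The left-hand side of (4.2) is $(m+1)\omega/2+O(\omega^2)$, whereas the right-hand side is $O(\omega^2)$. If $m$ is even, then

$$\Delta=\frac m2\,\mathrm i\omega+\frac{m(m+2)}4\,\omega^2+O(\omega^3),$$

and hence

$$|1-\Delta|^2-(1-|\Delta|^2)^2=3|\Delta|^2-2\operatorname{Re}\Delta-|\Delta|^4=\frac{m(m-4)}4\,\omega^2+O(\omega^3).$$

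This is positive for small $\omega>0$ when $m\ge6$. □

Theorems 2 and 3 together classify the sweep counts when $M=0$. Arbitrary closed convex constraints may still be included in $S$.

**Corollary 2.** *For a positive integer $m$, the following are equivalent.*

(i) *For every problem* VI *with $M=0$ for which $T$ has a zero, every constant parameter $c\in(0,1/L)$ and every starting point, algorithm* TPDPPA *with $m$ sweeps converges to a zero of $T$.*

(ii) $m=2$ *or* $m=4$.

**Remark.** The value $c=1/L$ cannot be admitted for two or four sweeps. If $\omega=0$ and $m$ is even, then (4.1) maps $(x,y)$ to $(x,0)$. The algorithm therefore stalls at an infeasible point whenever $x^0\ne0$.

## 5. An Application to Traffic Assignment

Consider the traffic assignment problem of [11, Section 4]. There are $Q$ commodities. The flow $x_q$ of commodity $q$ lies in a nonempty flow polyhedron $S_q$, and the total flow is $x_0=\sum_{q=1}^Qx_q$. The travel cost $C$ is continuous and monotone. An equilibrium is a solution of the variational inequality for $C$ on $S_1+\dots+S_Q$.

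This is problem VI with $M=0$,

$$F(x)=(C(x_0),0,\dots,0),\qquad h(x)=x_0-\sum_{q=1}^Qx_q,$$

and $S$ imposing only the constraints $x_q\in S_q$, $q\ge1$. We may take $L=\sqrt{Q+1}$. If $x_0^*=\sum_qx_q^*$ is an equilibrium, then each $x_q^*$ minimizes $\langle C(x_0^*),\cdot\rangle$ over $S_q$. Hence $(x^*,-C(x_0^*))$ is a zero of $T$.

With two sweeps, the passage from $(x,y)$ to the next iterate $(x^+,y^+)$ takes the following form.

**Step 1:** Set $\nu:=y+ch(x)$. Compute

$$z_0:=(I+cC)^{-1}(x_0-c\nu),\qquad z_q:=P_{S_q}(x_q+c\nu),\quad q=1,\dots,Q.$$

**Step 2:** Set $y^+:=y+ch(z)$. Compute

$$x_0^+:=(I+cC)^{-1}(x_0-cy^+),\qquad x_q^+:=P_{S_q}(x_q+cy^+),\quad q=1,\dots,Q.$$

Each step consists of $Q+1$ independent subproblems. Suppose that an equilibrium exists and that $0<c<1/\sqrt{Q+1}$. By Theorem 2, the total flows converge to an equilibrium, and the individual commodity flows converge as well. This requires neither symmetry, strict monotonicity nor Lipschitz continuity of $C$. The same conclusion holds with four sweeps.

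## 6. Conclusion

We have shown that, for finite-dimensional monotone problems with a Karush-Kuhn-Tucker point and an $L$-Lipschitz constraint mapping, the inner loop of [11] can be cut to two sweeps for every constant parameter $0<c<1/L$. When $M=0$, two and four are the only sweep counts with this property. The convergence proof rests on Theorem 1, which also gives the estimates (1.2) for the exact proximal point algorithm.

Two questions remain open. When $M>0$, we have proved convergence with four sweeps only for $t^3(2+t)<1$, where $t=c^2L^2$, and we do not know whether it holds for all $t<1$. We also do not know whether the two-sweep iterates converge weakly in Hilbert space, where (1.2) fails.
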